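\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amsthm}
    \newtheorem{theorem}{Theorem}
    \newtheorem{proposition}[theorem]{Proposition}
    \newtheorem{corollary}[theorem]{Corollary}
    \newtheorem{example}[theorem]{Example}

\newcommand{\rem}{\ \mathrm{rem}\ }
\newcommand{\F}{\mathbf{F}}
\newcommand{\lm}{\operatorname{lm}}

\begin{document}

\title{On Power Sums and Success Probability in Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
    For a solvable multicast problem on a delay-free acyclic network, Geil,
    Matsumoto and Thomsen bounded the success probability of random linear
    network coding from below in terms of a leading monomial. Their proof rests
    on the footprint bound from Gr\"obner basis theory. We prove their theorem,
    for every finite field and every monomial ordering, using only the
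    pigeonhole principle and the power sums of the field. The same argument
    yields their criterion for the minimum field size. We end with a short proof
    of their description of the monomials in the determinant of the Edmonds
    matrix.
\end{abstract}

\section{Introduction}\label{secintro}

A network can carry more information if its nodes combine the symbols they
receive instead of merely relaying them. This was discovered by Ahlswede
et~al.~\cite{ahlswede}. Li et~al.~\cite{li} proved that for multicast it is
enough to use linear combinations over a finite field $\F_q$, and Koetter and
M\'edard~\cite{koetter} expressed the correctness of such a code as the
nonvanishing of a polynomial in its coefficients. Ho et~al.~\cite{ho} proposed
to draw the coefficients at random. They bounded the probability of success when
$q$ exceeds the number of sinks.

Geil, Matsumoto and Thomsen~\cite[Th.~5]{gmt} found a sharper bound, which
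applies over every field for which the problem has a solution. Suppose that
$\mu$ coefficients are random, and that the polynomial of the network, reduced
modulo the field equations, has leading monomial $X_1^{j_1}\cdots X_\mu^{j_\mu}$
under some monomial ordering. Then the success probability is at least
$\prod_v(1-j_v/q)$. This is the main theorem of their paper, and our purpose is
to simplify its proof. As in~\cite{gmt}, networks are acyclic, error-free and
delay-free, and may have several uncorrelated sources.

The proof in~\cite{gmt} quotes the footprint bound~\cite{geilhoholdt}. The
shortest proof of that bound known to us, recalled in~\cite[Sec.~2]{geil26},
uses the division algorithm to span a quotient ring by monomials and then uses
interpolation to compare dimensions. For lexicographic orderings one can instead
use Schwartz's induction on the number of variables, see~\cite{schwartz}
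and~\cite[Lem.~Q]{rote}. Those orderings, however, do not give the whole theorem
(Example~\ref{exlex}).

The proof below needs no ideals, division algorithm, interpolation or induction.
If a polynomial had too few non-roots, the pigeonhole principle would provide a
multiple of it that vanishes everywhere and has leading term $(X_1\cdots
X_n)^{q-1}$. But the values of a polynomial with this leading term add up to
$\pm1$.

Both steps are known. The first is the usual auxiliary polynomial
argument~\cite{tao}, in the form for leading monomials given by
Geil~\cite[proof of Th.~3, case $k=1$]{geil26}. The second is the summation in
Ax's proof of the Chevalley--Warning theorem~\cite{ax}. Our contribution is the
observation that these two steps alone prove the theorem. The complete proof is
in Sections~\ref{secfield} and~\ref{secrandom}, and Section~\ref{secearlier}
compares it with the earlier ones.

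\section{Preliminary}\label{secpre}

We use the model of~\cite{ho,gmt}. Let $G=(V,E)$ be a finite directed acyclic
graph, parallel edges allowed, with a nonempty set $T$ of sinks. Each of $h$
symbols is generated at some source node, and every sink asks for all of them. A
linear code is described by the following matrices.
\begin{itemize}
    \item The $h\times|E|$ matrix $A$ has a variable $a_{i,j}$ in position
        $(i,j)$ when edge $j$ leaves the source of symbol $i$.
    \item The $|E|\times|E|$ matrix $F$ has a variable $f_{i,j}$ in position
        $(i,j)$ when edge $j$ starts where edge $i$ ends.
    \item For $t\in T$, the $h\times|E|$ matrix $B_t$ has a variable $b_{t,i,j}$
        in position $(i,j)$ when edge $j$ enters $t$.
\end{itemize}
All other entries are zero. Once the variables have values in $\F_q$, a message
$z\in\F_q^h$ determines the row vector $y$ of edge symbols through $y=zA+yF$,
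and sink $t$ outputs $yB_t^T$. The values form a \emph{solution} if the output
of each sink determines $z$. The Edmonds matrices and the product of their
determinants are
\begin{equation*}
    M_t=\begin{pmatrix} A&0\\ I-F&B_t^T \end{pmatrix},
    \qquad
    P=\prod_{t\in T}|M_t| .
\end{equation*}
We regard $P$ as a polynomial over $\F_q$. Its degree in each $b_{t,i,j}$ is at
most one, because this variable occupies one entry of one matrix.

\begin{theorem}[\cite{koetter,ho}]\label{thesolution}
    An assignment of values in $\F_q$ is a solution if and only if $P$ does not
    vanish at it.
\end{theorem}

\begin{proof}
    In a topological order of the edges $F$ is strictly triangular, so
    $|I-F|=1$. Sink $t$ outputs $zA(I-F)^{-1}B_t^T$. Clearing the block $B_t^T$
    by column operations gives $|M_t|=\pm|A(I-F)^{-1}B_t^T|$.
\end{proof}

\section{Counting Non-Roots and the Minimum Field Size}\label{secfield}

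A monomial ordering is a total ordering of the monomials in $X_1,\ldots,X_n$
that is preserved by multiplication and has $1$ as its least element. We write
$\lm(H)$ for the largest monomial of a nonzero polynomial $H$. Directly from the
definition, $\lm(HU)=\lm(H)\lm(U)$, and no monomial is smaller than one of its
divisors.

We also need the familiar power sums (with $0^0=1$)
\begin{equation}\label{eqsum}
    \sum_{x\in\F_q}x^i=
    \begin{cases}
        0 & \text{if } 0\le i<q-1,\\
        -1 & \text{if } i=q-1.
    \end{cases}
\end{equation}
Indeed, for $i=0$ and $i=q-1$ we are adding $q$ and $q-1$ ones, respectively.
For $0<i<q-1$ there is a $c\ne0$ with $c^i\ne1$, and the substitution $x\mapsto
cx$ shows that the sum equals $c^i$ times itself.

\begin{proposition}\label{procount}
    Let $H\in\F_q[X_1,\ldots,X_n]$ be nonzero. Suppose that under some monomial
    ordering $\lm(H)=X_1^{j_1}\cdots X_n^{j_n}$ with all $j_v<q$. Then $H$ has
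    at least $D=\prod_{v=1}^n(q-j_v)$ non-roots in $\F_q^n$.
\end{proposition}

\begin{proof}
    Let $N$ be the set of non-roots and assume $|N|<D$. There are $q^D$
    polynomials whose $X_v$-degree is less than $q-j_v$ for every $v$, but only
    $q^{|N|}$ maps $N\to\F_q$. So two of these polynomials agree on $N$. Their
    difference $U$ is nonzero, and $HU$ vanishes on all of $\F_q^n$.

    No exponent in $\lm(HU)=\lm(H)\lm(U)$ exceeds $q-1$. Multiplying $HU$ by a
    suitable monomial and constant, we therefore get a polynomial
    \begin{equation*}
        R=(X_1\cdots X_n)^{q-1}+\text{smaller terms}
    \end{equation*}
    that vanishes on $\F_q^n$. A smaller term is not divisible by $(X_1\cdots
    X_n)^{q-1}$, so it has an exponent below $q-1$, and by~\eqref{eqsum} it sums
    to zero over the corresponding variable. Hence
    $0=\sum_{x\in\F_q^n}R(x)=(-1)^n$, a contradiction.
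\end{proof}

The remainder $H\rem(X_1^q-X_1,\ldots,X_n^q-X_n)$ is obtained by replacing each
exponent $e\ge q$ of each $X_v$ by the number in $\{1,\ldots,q-1\}$ congruent to
$e$ modulo $q-1$. It takes the same values as $H$ on $\F_q^n$. We obtain
\cite[Prop.~2]{gmt} without further work.

\begin{corollary}\label{corfield}
    A polynomial $H\in\F_q[X_1,\ldots,X_n]$ has a non-root in $\F_q^n$ exactly
    when $H\rem(X_1^q-X_1,\ldots,X_n^q-X_n)\ne0$.
\end{corollary}

\begin{proof}
    If the remainder is zero, so are all values of $H$. Otherwise
    Proposition~\ref{procount} applies to the remainder, and $D\ge1$.
\end{proof}

Thus the minimum field size for a network is the least prime power $q$ for which
$P$, read over $\F_q$, has a nonzero remainder.

\section{Estimation of the Success Probability of Random Linear Network
Coding}\label{secrandom}

Give fixed values in $\F_q$ to an arbitrary subset of the variables $a_{i,j}$
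and $f_{i,j}$. Call the remaining ones $X=(X_1,\ldots,X_\mu)$, and let $b$ be
the list of all the $b_{t,i,j}$. Substituting the fixed values turns $P$ into a
polynomial $\widetilde P(X,b)$, and we put
\begin{equation*}
    \widehat P=\widetilde P\rem(X_1^q-X_1,\ldots,X_\mu^q-X_\mu).
\end{equation*}
The \emph{success probability} is the probability that a uniformly random
$x\in\F_q^\mu$ can be completed to a solution by some value $\beta$ of $b$. By
Theorem~\ref{thesolution}, the pair $(x,\beta)$ gives a solution precisely when
$\widehat P(x,\beta)\ne0$. In speaking of the monomials of $\widehat P$ we view
it as a polynomial in $X$ with coefficients in $\F_q[b]$.

\begin{theorem}[{\cite[Th.~5]{gmt}}]\label{themain}
    Suppose that the fixed values extend to a solution over $\F_q$, so that
    $\widehat P\ne0$. Choose any monomial ordering and let $\lm(\widehat
    P)=X_1^{j_1}\cdots X_\mu^{j_\mu}$. Then the success probability is at least
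    \begin{equation}\label{eqlead}
        q^{-\mu}\prod_{v=1}^\mu(q-j_v),
    \end{equation}
    and hence at least
    \begin{equation}\label{eqmin}
        q^{-\mu}\min\bigg\{\prod_{v=1}^\mu(q-s_v)\ \bigg|\
        X_1^{s_1}\cdots X_\mu^{s_\mu}\text{ occurs in }\widehat P\bigg\}.
    \end{equation}
\end{theorem}

\begin{proof}
    The leading coefficient $c(b)$ of $\widehat P$ is nonzero and has degree at
    most $1<q$ in each variable. By Proposition~\ref{procount} it has a non-root
    $\beta$. Then $\widehat P(X,\beta)\in\F_q[X]$ still has leading monomial
    $X_1^{j_1}\cdots X_\mu^{j_\mu}$, and all $j_v<q$ because $\widehat P$ is a
    remainder. By Proposition~\ref{procount} again, $\widehat P(x,\beta)\ne0$
    for at least $\prod_v(q-j_v)$ points $x$. This gives~\eqref{eqlead},
    and~\eqref{eqmin} follows because $\lm(\widehat P)$ occurs in $\widehat P$.
\end{proof}

The proof stays inside $\F_q$, and it uses the same $\beta$ for all the points
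counted. So~\eqref{eqlead} holds even for one suitable choice of the matrices
$B_t$ made before the random coefficients are drawn.

\section{The Earlier Proofs and the Bound by Ho et al.}\label{secearlier}

The inequality in Proposition~\ref{procount} is well known. It is the footprint
bound for one polynomial on $\F_q^n$. We know of two earlier routes to it that
cover every monomial ordering.

The first, followed in~\cite{gmt}, counts roots. One shows by the division
algorithm that the monomials divisible neither by $\lm(H)$ nor by any $X_v^q$
span the quotient by $\langle H,X_1^q-X_1,\ldots,X_n^q-X_n\rangle$. One shows by
interpolation that this quotient maps onto the space of functions on the roots.
One then compares dimensions and passes to the complement.
See~\cite[Th.~11, Cor.~13 and~14]{geil26}.

The second goes through the Feng--Rao bounds~\cite{fengrao,andersen} and is the
closer to ours. It rests on the fact that the weight of a word is at least the
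dimension of any space on which multiplication by that word is
injective~\cite[Th.~5]{geil21}. Our polynomials $U$ form such a space. In the
version for primary codes, injectivity comes from two further facts: the reduced
monomials give a basis of the functions on $\F_q^n$, and reduction does not
disturb a reduced leading monomial. The version for dual codes uses the rank of
a matrix of syndromes. With these bounds and Forney's duality lemmas,
Geil~\cite[Rem.~15]{geil26} shows that counting roots and finding auxiliary
polynomials are dual problems. Our proof can be read as one direction of this
duality, carried out by a single summation.

That summation is also a special case of the coefficient formula for the
Combinatorial Nullstellensatz~\cite{schauz,lason}, and Asgarli~\cite{asgarli}
uses power sums in a similar spirit to prove Warning's second theorem.

The earlier proofs are themselves short once their tools are granted. What we
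save is the tools: the multivariate facts about division, interpolation and
bases are all replaced by the one-variable identity~\eqref{eqsum}. We do not
reprove the footprint bound for general ideals, which Theorem~\ref{themain} does
not need.

It is shown in~\cite[Sec.~5]{gmt} that Theorem~\ref{themain} contains the bound
of~\cite[Th.~2]{ho} for delay-free acyclic networks. This step can be shortened
as well.

\begin{corollary}
    In the situation of Theorem~\ref{themain}, assume $q>|T|$. Let $\eta$ be the
    number of edges $j$ for which some $a_{i,j}$ or $f_{i,j}$ is random.
    Then~\eqref{eqmin} is at least $(1-|T|/q)^\eta$.
\end{corollary}

\begin{proof}
    The random variables lie in $\eta$ columns of $M_t$, each in one entry. So
    the exponents of any monomial of $\widetilde P$ satisfy $s_v\le|T|<q$ and
    $\sum_v s_v\le\eta|T|$. In particular $\widehat P=\widetilde P$. Concavity
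    of the logarithm gives $1-s_v/q\ge(1-|T|/q)^{s_v/|T|}$. Now multiply over
    $v$.
\end{proof}

\section{An Example}

The following network shows that the best estimate in Theorem~\ref{themain} need
not come from a lexicographic ordering, even when $q>|T|$.

\begin{example}\label{exlex}
    Let $q=7$ and $h=3$. For $v=1,2,3$ the source sends $z_v$ to a node $u_v$.
    This node sends $z_v$ and $X_vz_v$ to a common relay along two parallel
    edges. Only $X_1,X_2,X_3$ are random. There are six sinks, one for each
    cyclic shift $(i,j,k)$ of $(1,2,3)$ and each sign $\varepsilon=\pm1$. Along
    three parallel edges the relay sends to this sink
    \begin{equation*}
        X_iz_i-z_j,\qquad z_k-z_i,\qquad X_jz_j+\varepsilon X_kz_k .
    \end{equation*}
    These linear forms in $z$ have determinant $\pm(X_iX_j+\varepsilon X_k)$.
    Hence
    \begin{equation*}
        \widehat P=\widetilde P
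        =(X_1^2X_2^2-X_3^2)(X_2^2X_3^2-X_1^2)(X_3^2X_1^2-X_2^2)\,Q
    \end{equation*}
    with $0\ne Q\in\F_7[b]$. Under every lexicographic ordering the leading
    exponents are $6,2,2$ in some order, and~\eqref{eqlead} equals $25/343$.
    Under an ordering that compares total degrees first they are $4,4,4$,
    and~\eqref{eqlead} equals $27/343$.
\end{example}

\section{The Monomials of $|M_t|$}\label{secpath}

The estimates above depend on which monomials occur in the determinants. These
are described in~\cite[Th.~11 and Rem.~13]{gmt}. The description is not needed
for Theorem~\ref{themain}, but it also has a brief proof. The idea is the same
as in the appendix of~\cite{gmt}. Reading the determinant on a digraph, in the
classical manner of~\cite{harary}, removes the bookkeeping.

A \emph{path system} for $t$ consists of a permutation $\pi$ of $\{1,\ldots,h\}$
and $h$ edge disjoint directed paths of positive length, the $u$-th of which
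leads from the source of symbol $u$ to $t$. If the $u$-th path has the edges
$l_1,\ldots,l_s$, put
\begin{equation*}
    K_u=a_{u,l_1}f_{l_1,l_2}\cdots f_{l_{s-1},l_s}b_{t,\pi(u),l_s}.
\end{equation*}

\begin{theorem}[\cite{gmt}]
    For a delay-free acyclic network, $|M_t|=\sum\pm K_1\cdots K_h$, where the
    sum runs over the path systems for $t$. Different path systems give
    different monomials.
\end{theorem}

\begin{proof}
    Label the rows of $M_t$ by the $h$ symbols and the edges, and the columns by
    the edges and the $h$ outputs. For each nonzero entry draw an arc from its
    row label to its column label. A nonzero term of the determinant selects one
    arc leaving each row label and one arc entering each column label. No arc
    enters a symbol or leaves an output. Such a selection is therefore the same
    as a partition of all labels into directed cycles and $h$ directed paths
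    from symbols to outputs.

    Since $G$ is acyclic, the only cycles available are the loops from the
    diagonal of $I-F$. There is one at every edge label, and its entry is $1$.
    So the nonzero terms correspond bijectively to the families of $h$ disjoint
    paths from symbols to outputs. These families are the path systems, and the
    corresponding term is $\pm K_1\cdots K_h$. Each variable occupies only one
    entry, so the monomial determines the paths.
\end{proof}

\end{document}
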